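# The level of confidence sets after sequential allocation of simulation experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete stochastic optimization problem is often treated by allocating simulation runs sequentially and then reporting a confidence set for the minimizer. We ask whether the allocation leaves the level of this set intact. The errors are normal with a common known variance, and there are $k\ge3$ alternatives. We consider two types of one-step rules that sample the current leader or its closest challenger. They include the unregularized Frank–Wolfe rule and the balancing rule that learns the rate-optimal allocation. Each alternative may be guaranteed a share of order $1/h$ of the budget, where $h\to\infty$ arbitrarily slowly. Under equal means, the coverage of Gupta's set of nominal level $1-\beta$ tends to $\frac2k(1-\beta)^{1/(k-1)}$. With the critical value $\sqrt{\kappa\log\log h}$, the worst-case coverage over all mean vectors tends to exactly $2/k$ if $0<\kappa<2$, and to $1$ if $\kappa>2$.

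**Key words:** Discrete Stochastic Optimization, Subset Selection, Sequential Sampling, Law of the Iterated Logarithm.

## 1 Introduction

Let $S=\{1,\dots,k\}$, $k\ge3$, be a set of decisions whose expected costs $\boldsymbol F=(F_i)$ are accessible only by simulation. The runs $\xi_{i,1},\xi_{i,2},\dots$ for alternative $i$ are $N(F_i,1)$ distributed, and all runs are independent. After $s$ runs in total, alternative $i$ has sample size $m_i=m_i(s)$ and sample mean $\hat F_i$. Put

$$Z_{ij}(s)=\frac{\hat F_i-\hat F_j}{\sqrt{1/m_i+1/m_j}} .$$

When the budget $n$ is spent, one reports the confidence set

$$\hat S^{(n)}=\{i:\ Z_{ij}(n)\le d_i\ \text{ for all } j\ne i\}.\tag{1}$$

Its *level* is

$$\lambda_n=\inf_{\boldsymbol F}\ \min_{i\in\operatorname{argmin}\boldsymbol F}\mathbf P_{\boldsymbol F}\{i\in\hat S^{(n)}\}.$$

By continuity, the infimum does not change if only vectors with distinct components are admitted.

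**Remark 1** *For nonrandom sample sizes, three classical choices guarantee $\lambda_n\ge1-\beta$; see Gupta (1965) and Gupta and Huang (1976).*

1. *Bonferroni: $d_i=\Phi^{-1}(1-\beta/(k-1))$.*
2. *Gupta: $d_i$ is the $(1-\beta)$-quantile of $\max_{j\neq i}Z_{ij}$ under equal means, with the sample sizes treated as fixed.*
3. *Gupta–Huang: every $d_i$ is Gupta's constant for an alternative with the largest sample.*

Futschik and Pflug (1996) characterized the sampling proportions that make the expected number of superfluous points in (1) decay fastest. As these proportions depend on $\boldsymbol F$, they proposed to approach them by a one-step rule based on the current estimates. The sample sizes are then random, and Remark 1 no longer applies. We ask what the level becomes.

Later work on such rules has had other aims. Glynn and Juneja (2004) derived balance conditions for the optimal proportions. Chen and Ryzhov (2023) and Bandyopadhyay, Juneja and Agrawal (2024) gave simple rules that converge to them. Wu and Zhou (2018) and Li and Wan (2026) showed that such convergence need not make the error probability exponentially small. Jourdan et al. (2022) observed that a greedy choice of the challenger can get stuck when inferior alternatives are tied. Recent improvements of (1), such as those of Chen, Brannath and Futschik (2024) and Kim and Ramdas (2025), take the sample sizes as given.

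Closer to our question is the study of tied arms in multi-armed bandits, see Kalvit and Zeevi (2021), Chen and Lu (2026) and Wang, Chen and Lu (2026). There the sampling rule minimizes regret. It is also classical that repeated testing inflates the error of a test (Armitage, McPherson and Rowe (1969)). In our problem the budget is fixed and the set is computed only once. The repeated testing is done by the allocation rule, which keeps returning to the alternative that is least significantly worse than the leader.

For the rules of Section 2 we obtain the following answers. Under equal means, all but two alternatives end up about $\sqrt{2\log\log h}$ standard errors behind the leader (Theorem 1). Here $1/h\to0$ is the order of the share guaranteed to each alternative. With Gupta's constants the coverage therefore tends to $\frac2k(1-\beta)^{1/(k-1)}$ (Corollary 1). For $k=10$ and a nominal level of $95\%$, this is below $20\%$. Larger critical values do not repair the defect until they reach $\sqrt{2\log\log h}$, where the limit of $\lambda_n$ jumps from exactly $2/k$ to $1$ (Theorem 2).

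## 2 One-step sampling rules

Assume for the moment that the minimizer $i^*$ is unique, and write $F^*=\min_iF_i$. For positive proportions $\alpha$, Futschik and Pflug maximize $\gamma=\min_{i\ne i^*}\gamma_i$, where

$$\gamma_i(\alpha)=\min_x\Big[\alpha_i(F_i-x)^2+\sum_{j\ne i}\alpha_j(x-F_j)_+^2\Big].\tag{2}$$

They conjectured that all $\gamma_i$ coincide at the optimum. This follows easily from the balance condition of Glynn and Juneja for the pairwise rates $G_i=(F_i-F^*)^2/(1/\alpha_i+1/\alpha_{i^*})$. We record the argument because it explains the form of the rules below.

**Lemma 1** *We have $\gamma_i\ge G_i$, with equality if $G_i=\min_{j\ne i^*}G_j$. At the optimal $\alpha$ all $\gamma_i$, $i\ne i^*$, are equal.*

**Proof.** The minimizer in (2) lies in $[F^*,F_i]$. Keeping only the terms for $i$ and $i^*$ gives the minimum $G_i$, attained at some $x$. Let $G_i$ be minimal. If $F_j<x$ for a third index $j$, then
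$$G_j\le\alpha_{i^*}(F_j-F^*)^2<\alpha_{i^*}(x-F^*)^2\le G_i,$$
which is impossible. So the omitted terms vanish at $x$. Finally, if some $G_j$ is not minimal, moving a little mass from $\alpha_j$ to $\alpha_{i^*}$ increases $\gamma$. □

The *leader* $b$ is the alternative with the smallest $\hat F_i$. The *challenger* $c$ minimizes $Z_{ib}$ over $i\ne b$. We call $b$ and $c$ the *contestants*. The estimate of $sG_i$ is $Z_{ib}^2$, so the challenger has the smallest estimated rate.

**Algorithm:**

1. *Choose $h\le n$ and a function $f$ with $s/h\le f(s)\le n/h$. Sample each alternative once.*
2. *At time $s=k,\dots,n-1$, if $\min_im_i<f(s)$, sample an alternative with the smallest sample size. Such a step is called forced.*
3. *Otherwise sample a contestant, in one of two ways fixed in advance.*
   - *Type A: with conditional probability at least $1/2$, take a contestant whose sample size is $\min(m_b,m_c)$.*
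   - *Type B: take $b$ if $m_b^2<\sum_{i\ne b}m_i^2$, and $c$ otherwise.*

The rule may depend on $n$. We assume throughout that it treats the labels symmetrically and that $h=h_n\to\infty$. The last condition is necessary if the optimal proportions are to be reached for every $\boldsymbol F$, since these can be arbitrarily small.

**Remark 2**

*(i) An initial sample of size $n_0=o(n)$ corresponds to $f\equiv n_0$ and $h=n/n_0$. The forced exploration of Garivier and Kaufmann (2016) is of the form $f(s)=\sqrt s$, with $h=\sqrt n$.*

*(ii) Type B is the normal case of the rules of Chen and Ryzhov and of Bandyopadhyay et al. Type A contains the rule EB-TC of Jourdan et al. with a fair coin.*

*(iii) Futschik and Pflug sample the largest coordinate of the gradient of $-\epsilon\log\sum_{i\ne b}e^{-\hat\gamma_i/\epsilon}$. By Lemma 1 this gradient tends a.s. to $\nabla\hat G_c$ as $\epsilon\to0$. Its largest coordinate belongs to the contestant with the smaller sample, so the limiting rule is of type A; see also Ménard (2019). For fixed $n$ and small $\epsilon$, their rule with known variances thus agrees with a type A rule with probability close to one. Theorem 1 and Corollary 1 apply to it if $\epsilon=\epsilon_n$ decreases fast enough.*

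We use the notation

$$T=\log h,\quad L=\log T,\quad w=L^{1/8},\quad Y_i(m)=\sum_{u\le m}(\xi_{i,u}-F_i),\quad W_i(m)=\frac{Y_i(m)}{\sqrt m}.$$

Without an argument, $Y_i$ and $W_i$ are evaluated at the current sample size. "W.h.p." means with probability tending to one. Inequalities are asserted for large $h$, and $C$ denotes constants not depending on $n$ or $\boldsymbol F$. The random walk estimates we need are collected in Lemma 7 of the Appendix.

We realize a type A rule with independent uniform variables $U_s$, in such a way that $U_s\le1/2$ leads to a contestant with the smaller sample.

**Lemma 2** *We always have $m_i(s)\ge s/(2h)$. Moreover the following holds w.h.p., conditionally on all $\xi_{i,u}$ and uniformly in their values.*

*(i) At each time $k\le s\le n$, at least two alternatives have sample size $\ge s/w$.*

*(ii) For each $M\ge1$, the leader has sample size $\le M$ in at most $wM$ steps. For type A this remains true with "some contestant" in place of "the leader".*

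**Proof.** Suppose $\min_im_i(s)<s/(2h)$. Then all steps in $[s/2,s)$ were forced and went to alternatives of sample size below $s/(2h)$. There are at most $ks/(2h)$ such steps, a contradiction.

For type A, consider the steps at which some contestant has sample size at most an integer $M$. The corresponding $U_s$ are independent and uniform. Whenever $U_s\le1/2$, an alternative of sample size $\le M$ is sampled, and this can happen at most $kM$ times. Hence there are more than $wM/2$ such steps with probability at most $e^{-wM/C}$. Summing over $M$ proves (ii). If $M$ is the second largest sample size at time $s$, every earlier step is of this kind. So $s-k\le wM/2$, which proves (i).

For type B, the sampled alternative never has a larger sample than the leader. This gives (ii). Its sample size is also at most the sum of all others, so that

$$m_i\le1+\sum_{j\ne i}m_j\quad\text{for all } i\text{ at all times}.\tag{3}$$

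This gives (i). □

## 3 The case of equal means

In this section all $F_i$ are equal, without loss of generality to $0$. Fix $\delta\in(0,1/4)$ and put $\tau=T^{1-\delta}$ and $\mu=ne^{-\tau}$. Define

$$M_l=\lceil n/h\rceil\lceil L^3\rceil^l,\qquad \tau_l=\log(n/M_l),\qquad z_l^2=2\log(\tau_lL^{5/4})$$

for those $l\ge1$ with $\tau_l\ge T^{1-2\delta}$. Then $L\le z_l^2\le3L$.

We say that a standard normal random walk $Y$ has a *peak at stage $l$* if
$$Y(M_l+u)-Y(M_l)\ge(z_l+5/z_l)\sqrt u\quad\text{for some }u\in\big[\lceil L^2\rceil M_l,\ 2\lceil L^2\rceil M_l\big].$$
In this case $m=M_l+u$ satisfies

$$m<L^3M_l\le M_{l+1},\qquad Y(m)-Y(M_l)\ge(z_l+4/z_l)\sqrt m.\tag{4}$$

By Lemma 7 (iii), a peak has probability $\theta_l\ge C^{-1}L^{-3/4}/\tau_l$. The $\tau_l$ decrease from $T-O(\log L)$ in equal steps of order $\log L$. Therefore both sums

$$\sum_{l:\ \tau_l\ge\tau}\theta_l\qquad\text{and}\qquad\sum_{l:\ \tau_l\le\tau/2}\theta_l\qquad\text{are at least }\ \frac{L^{1/4}}{C\log L}\to\infty.\tag{5}$$

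This is the divergence behind the integral test for the law of the iterated logarithm (Erdős (1942)), here run backwards from the end of the budget.

A peak is usually higher than anything the other alternatives will reach in the remaining time. To make this precise, write $M=M_l$ and $z=z_l$. Let $E_{lj}$ be the event that Lemma 2 (i) holds and that, for all $a,a'\ne j$,

$$\begin{aligned}
|W_a(m)|&\le z&&\text{for } M\le m\le n,\\
|Z_{aa'}(s)|&\le z&&\text{whenever } s\le n \text{ and } m_a,m_{a'}\ge M,\\
|Y_a(m)|&\le w\sqrt{\max(m,M)}&&\text{for } m\le L^8M.
\end{aligned}$$

By Lemma 7 (i), (ii), the first two lines fail with probability $O(L^{-1/4}\log L)$. The third holds w.h.p. by Lemma 7 (i) and Kolmogorov's inequality. Thus $\mathbf P(E_{lj}^c\mid Y_j)\le\eta_n\to0$, uniformly in $l$ and in the whole path $Y_j$.

**Lemma 3** *Let $E_{lj}$ occur. Suppose that at some time $s\le n$ we have $m=m_j\in[M,L^3M]$ and $W_j\ge z+3/z$, and that two other alternatives have sample size $\ge M$. Then $j$ is not a contestant.*

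**Proof.** Let $a\ne j$ have $m_a\ge m/w$. If $m_a\le L^8M$, then $|W_a|\le w^{3/2}$. Otherwise $|\hat F_a|\le z/\sqrt{L^5m}$. In both cases

$$|\hat F_a|\le w^2/\sqrt m.\tag{6}$$

By Lemma 2 (i), some $p\ne j$ has $m_p\ge m/w$. Since $w^2<z$, alternative $j$ is not the leader.

Choose $a\notin\{j,b\}$ with $m_a\ge M$, and put $t=m_b/m$. Then $Z_{jb}=(W_j\sqrt t-W_b)/\sqrt{1+t}$.

If $t\ge L^3$, then
$$Z_{jb}\ge\frac{z+3/z-z/\sqrt t}{\sqrt{1+1/t}}>z\ge Z_{ab}.$$

If $1/w\le t<L^3$, then (6) gives $Z_{jb}\ge(z-w^2)/\sqrt{1+w}$. On the other hand
$$Z_{ab}\le|W_b|+|W_a|\min\big(1,\sqrt{m_b/m_a}\big)\le w^{3/2}+w,$$
because either $|W_a|\le w$ or $m_a>L^8M\ge L^2m_b$. Again $Z_{ab}<Z_{jb}$.

If $t<1/w$, then $b\ne p$ and $|W_b|\sqrt t=|Y_b|/\sqrt m\le w$. Hence
$$Z_{jb}\ge z\sqrt{t/2}-W_b-|W_b|t/2\ge-W_b+\sqrt t\,(z/\sqrt2-w/2).$$
By (6), $Z_{pb}\le\sqrt{m_b}(\hat F_p-\hat F_b)\le-W_b+w^2\sqrt t$, which is smaller. □

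**Lemma 4** *W.h.p. at most two alternatives receive more than $\mu$ runs.*

**Proof.** Let $\pi$ be the probability that three do. For $\tau_l\ge\tau$, let $A_{lj}$ be the event that, within the budget, $j$ is the third alternative to reach sample size $M_l$, and that $|W_j(M_l)|\le w$. Since $M_l\le\mu$,
$$\sum_j\mathbf P(A_{lj})\ge\pi-k/w^2.$$

Let $B_{lj}$ be the event that $Y_j$ has a peak at stage $l$. It is independent of $A_{lj}$, which does not involve the runs of $j$ beyond the $M_l$-th. Consequently
$$\mathbf P(A_{lj}\cap B_{lj}\cap E_{lj})\ge\theta_l\,(\mathbf P(A_{lj})-\eta_n).$$

On this intersection, (4) provides an $m$ with $W_j(m)\ge z_l+4/z_l-w/L\ge z_l+3/z_l$. At sample size $m$, alternative $j$ is not a contestant by Lemma 3. It is not forced either, since $m>n/h$. Thus $M_l\le m_j(n)<M_{l+1}$, and for fixed $j$ the intersections are disjoint in $l$. Summing gives
$$k\ge(\pi-k/w^2-k\eta_n)\sum_{\tau_l\ge\tau}\theta_l,$$
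so $\pi\to0$ by (5). □

A small sample does not by itself exclude an alternative from (1). We must also show that the neglected alternatives are abandoned while they look bad, and that forced sampling does not correct this.

**Theorem 1** *Let all means be equal and let the rule be of type A or B. Denote by $p<q$ the two alternatives with the largest final samples. Then for all other $j$,*

$$\frac{Z_{jp}(n)}{\sqrt{2L}}\to1\quad\text{and}\quad\frac{Z_{jq}(n)}{\sqrt{2L}}\to1\quad\text{in probability.}$$

*The statistic $Z_{pq}(n)$ is asymptotically standard normal and independent of the pair $\{p,q\}$.*

**Proof.** Fix a pair $p,q$ and call the other alternatives *lagging*. Let $\Omega_{pq}$ be the event that each lagging alternative receives at most $\mu$ runs. By Lemmas 2 and 4, w.h.p. exactly one of these events occurs. We argue on $\Omega_{pq}$ and discard events of vanishing probability. Put

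$$\nu=\lceil T\mu\rceil,\qquad n_1=\lceil ne^{-\tau/2}\rceil,\qquad\rho=e^{-\tau/5}.$$

Every fixed power of $T$ is $e^{o(\tau)}$. Let $V=|Z_{pq}|$. Let $\ell$ be the member of the pair that currently has the smaller sample mean, and $\ell'$ the other one. A time is *calm* if the contestants are $p$ and $q$.

*Step 1: the pair is sampled evenly.* We claim:

(a) $m_p(s)$ and $m_q(s)$ are within $\nu$ of $s/2$ for all $s\le n$.

(b) Any $\nu$ consecutive steps after $n_1$ during which $\ell$ does not change contain a calm time.

For type A, Lemma 2 (ii) shows that at most $w\mu$ steps are not calm. This gives (b). Let $e_s=-1$ if $U_s\le1/2$, and $e_s=1$ otherwise. At a calm unforced step with $m_p\ne m_q$, the increment of $|m_p-m_q|$ is at most $e_s$. The sums of the $e_s$ over such steps form a martingale. It stays in $[-\mu,\mu]$ w.h.p., because $\mu^2/n\ge he^{-2\tau}\to\infty$. At most $k\mu$ steps are forced. Going back to the last time with $m_p=m_q$, we find $|m_p-m_q|\le2w\mu$, and (a) follows.

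For type B, (3) gives $|m_p-m_q|\le k\mu$, hence (a). It also shows that $\ell'$ is sampled during the $\nu$ steps in (b). It is then the challenger of a leader with at least as large a sample. This leader is $\ell$, so the time is calm.

For lagging $j$ define
$$g_j=\sqrt{m_j}\,\hat F_\ell+V\sqrt{1+m_j/m_\ell}.$$
Then $W_j-g_j$ has the sign of $Z_{j\ell}-V$. Therefore

$$W_j\ge g_j\ \text{ at calm times},\qquad W_j\le g_j\ \text{ when $j$ is the challenger of $\ell$}.\tag{7}$$

Let $\tilde Y=(Y_p-Y_q)/\sqrt2$ and $\tilde W(m)=\tilde Y(m)/\sqrt m$. Take $s,s'\in[n_1,n]$ with $|s-s'|\le\nu$. By (a) and Lemma 7 (iv), each of

$$|Z_{pq}(s)-\tilde W(\lfloor s/2\rfloor)|,\qquad|Z_{pq}(s)-Z_{pq}(s')|,\qquad\sqrt{m_j}\,(|\hat F_p|+|\hat F_q|),\qquad|g_j-V|\tag{8}$$

is $O(Te^{-\tau/4})$, hence at most $\rho$.

*Step 2: $g_j$ hardly moves while $j$ is being sampled.* From time $n_1$ on, an *interruption* begins whenever a lagging alternative is sampled and no interruption is in progress. It ends at the next calm time, or at $n$. It is *regular* if its first step is unforced, has leader $\ell$, and has $V\ge2$. By (b) and (8), a regular interruption lasts at most $\nu$ steps, and $\ell$ does not change in it.

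All regular interruptions together also contain at most $\nu$ steps. For type A this holds because none of their steps is calm. For type B put $D=m_\ell^2-\sum_{i\ne\ell}m_i^2$. At the start $D\ge0$. During the interruption $\ell'$ is not sampled, and $\ell$ is sampled only if $D<0$. A run of $\ell$ raises $D$ by more than a run of a lagging alternative lowers it. So at least half of the steps go to lagging alternatives, and the total is at most $2k\mu$.

A *visit* of $j$ is the part of a regular interruption from the first run of $j$ to the end of that interruption. Let $\Gamma_j(s)$ be the sum of the increments of $g_j$ over the steps before $s$ that belong to visits of $j$. We claim that w.h.p.

$$\max_s|\Gamma_j(s)|\le\rho.\tag{9}$$

Write $g_j=aY_\ell+a'Y_{\ell'}$, where
$$a=\frac{\sqrt{m_j}-K}{m_\ell},\qquad a'=\frac K{m_{\ell'}},\qquad K^2=\frac{1+m_j/m_\ell}{1/m_\ell+1/m_{\ell'}}.$$
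By (a), the coefficients $a,a'$ are $O(s^{-1/2})$. They change by $O(s^{-3/2})$ when $p$ or $q$ is sampled, and by $O(s^{-1}m_j^{-1/2})$ when $j$ is sampled. Since $|Y_p|,|Y_q|\le C\sqrt{Ts}$, these changes contribute at most
$$C\sqrt T\,\big(\nu/n_1+\sqrt{\mu/n_1}\big)=o(\rho).$$

The rest of $\Gamma_j$ is a sum of new observations of $p$ and $q$, with coefficients that are known before the observation is made. Stop this martingale after $\nu$ terms, or when (a) fails. Its variance is then at most $C\nu/n_1=o(\rho^2)$. Kolmogorov's inequality gives (9).

*Step 3: a peak of the pair ends forced sampling.* For each $l$ with $\tau_l\le\tau/2$, multiply the increments of $\tilde Y$ after $M_l$ by the sign of $\tilde Y(M_l)$, and ask for a peak at stage $l$. These events are independent, so by (5) one of them occurs w.h.p. Let $l$ be the first such stage. By (4) there is an $m\in[M_l,M_{l+1})$ with $|\tilde W(m)|\ge z_l+4/z_l$, and $n_1\le2m\le n/2$.

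By (b), (7) and (8) there is a calm time $t_0\in[2m,2m+\nu]$ at which $V>z_l$ and $W_j>z_l$ for all lagging $j$.

The stage $l$ depends only on the walks $Y_p$ and $Y_q$. So by Lemma 7 (i), a lagging $W_j$ exceeds $z_l$ at some sample size in $[M_l/h,\,n/h]$ only with probability $O(L^{-3/4})$. But $m_j(t_0)\ge t_0/(2h)\ge M_l/h$. Hence $m_j(t_0)>n/h$ for all $j$, and no step from $t_0$ on is forced.

*Step 4: the height reached at $t_0$ is retained.* Call an interruption *deep* if a lagging alternative is the leader at one of its steps. Let $t\ge t_0$ be calm with $V(t)\ge3$. Suppose that all interruptions beginning in $[t,s)$ are regular, are not deep, and have ended at calm times $\le s$. We claim that

$$W_j\ge V(t)-3\rho\quad\text{at time $s$, for all lagging } j.\tag{10}$$

Indeed, $W_j$ is constant between visits of $j$. By (7), the value of $g_j$ at the beginning of a visit is therefore at least its value at the end of the preceding visit, or at $t$ for the first visit. By (9), the visits together lower $g_j$ by at most $2\rho$. Applying (7) at the end of the last visit, or at $t$ if there is none, gives $W_j\ge g_j(t)-2\rho$. Now (10) follows from (8).

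Suppose a new interruption begins at $s$. A lagging leader would have $W_j\le\sqrt{m_j}\hat F_\ell\le\rho$, so by (10) the leader is $\ell$. By (7), (8) and (10), $V(s)\ge V(t)-4\rho$. The new interruption is thus regular.

By induction, this continues up to the beginning of the first deep interruption. At its end $V\ge V(t)-5\rho$, and we restart the argument there.

In each deep interruption some $W_j$ falls from above $2$ to below $1$, say between the sample sizes $m<m'$. Either $m'>2m$, or $Y_j(m)-Y_j(m')\ge\sqrt m/2$. As $m\ge n/h$, Lemma 7 (iv) yields $m'\ge m(1+1/(CT))$. All sample sizes lie in $[n/h,n]$, so there are at most $CT^2$ restarts. The total loss is $O(T^2\rho)=o(1)$. In particular the condition $V\ge3$ holds at every restart.

If an interruption lasts until $n$, then $V(n)\ge V(t_0)-o(1)\to\infty$. By (8) this has vanishing probability, since $\tilde W(\lfloor n/2\rfloor)$ is standard normal. Otherwise (10) gives, at time $n$,
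$$W_j\ge V(t_0)-o(1)\ge\sqrt{2(1-2\delta)L}-o(1).$$
Lemma 7 (i), applied on $[n/(2h),n]$, gives $W_j\le\sqrt{(2+\delta)L}$ w.h.p. By (8), $Z_{jp}$ and $Z_{jq}$ equal $W_j+o(1)$. Since $\delta$ was arbitrary, the first assertion follows.

*Step 5: the limit law.* By (a), $\Omega_{pq}$ agrees, up to vanishing probability, with the event that $p$ and $q$ have the largest samples at time $n_1$. That event involves only the first $n_1=o(n)$ runs of each alternative. By (8), $Z_{pq}(n)$ is on $\Omega_{pq}$ within $o_P(1)$ of a standard normal variable formed from later runs. □

**Corollary 1** *Under the assumptions of Theorem 1, for every $i$,*

$$\mathbf P\{i\in\hat S^{(n)}\}\to\begin{cases}\dfrac2k\,(1-\beta)^{1/(k-1)}&\text{for the Gupta and Gupta–Huang constants},\\[2mm] \dfrac2k\Big(1-\dfrac\beta{k-1}\Big)&\text{for the Bonferroni constant}.\end{cases}$$

*In particular $\limsup\lambda_n<2/k$, whatever the nominal level.*

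**Proof.** All $d_i$ are bounded, so w.h.p. $\hat S^{(n)}\subseteq\{p,q\}$, and $p$ belongs to it exactly if $Z_{pq}\le d_p$. For fixed sample sizes, the squared correlation of $Z_{pj}$ and $Z_{pj'}$ is
$$\frac{m_j}{m_p+m_j}\cdot\frac{m_{j'}}{m_p+m_{j'}}.$$
It tends to $0$, because $j$ or $j'$ is lagging. So $\Phi(d_p)^{k-1}\to1-\beta$ for the Gupta and Gupta–Huang constants, and likewise for $q$. By symmetry, $i\in\{p,q\}$ with probability tending to $2/k$. □

## 4 The asymptotic level

We now turn to arbitrary means. For fixed sample sizes, equal means are least favourable by monotonicity. That argument is not available here, since changing one mean changes the entire course of the sampling. We use likelihood ratios instead.

By Lemma 7 (i), w.h.p.

$$|W_i(m)|\le\sqrt{3L}\quad\text{for all $i$ and all } m\in[n/h^2,n].\tag{11}$$

By Lemma 2, this range contains all sample sizes at times $s\ge nT^{-C}$. Below we discard the events on which (11) or Lemma 2 fails. All estimates are uniform in $\boldsymbol F$.

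**Lemma 5** *There is a constant $a_1$, depending only on $k$, such that for $F_1\le\dots\le F_k$*

$$\mathbf P_{\boldsymbol F}\{m_1(n)\ge nT^{-a_1}\}\ge2/k-o(1).$$

**Proof.** Let $\mathbf P_r$ and $\mathbf E_r$ refer to the means $\max(F_i,F_r)$, so that $\mathbf P_1=\mathbf P_{\boldsymbol F}$. Put
$$N_r(s,M)=\min\big(2,\ \#\{j\le r:m_j(s)\ge M\}\big).$$
Let $a_k=1$ and $a_r=2a_{r+1}+5$. We show by downward induction on $r$ that, for every fixed $C$ and uniformly in $nT^{-C}\le s\le n$,

$$\mathbf E_rN_r(s,sT^{-a_r})\ge2r/k-o(1).\tag{12}$$

For $r=k$ this follows from Lemma 2 (i), and for $r=1$ it is the assertion.

Assume (12) for $r+1$, and write $a=a_{r+1}$. Under $\mathbf P_{r+1}$ the alternatives $1,\dots,r+1$ are exchangeable. Select at random $N_{r+1}$ of those whose sample is large enough. Each selected alternative lies in $\{1,\dots,r\}$ with probability $r/(r+1)$. Hence

$$\mathbf E_{r+1}N_r(s,sT^{-a})\ge2r/k-o(1).\tag{13}$$

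Put $\Delta=F_{r+1}-F_r$, $s_1=\lfloor s/T^2\rfloor$, $s_2=\lfloor s/T\rfloor$ and $M=s_1T^{-a}$.

Suppose first that $\Delta^2M\le T$. Up to time $s_0=\lfloor M/T^2\rfloor$, the Kullback–Leibler divergence between $\mathbf P_r$ and $\mathbf P_{r+1}$ is at most $\Delta^2s_0/2\le1/T$. By Pinsker's inequality, (13) at time $s_0$ carries over to $\mathbf E_r$. Sample sizes only increase and $s_0T^{-a}\ge sT^{-a_r}$, so (12) follows.

Now let $\Delta^2M>T$. By (11), each estimate based on at least $M$ runs is within $\Delta/4$ of its mean. We prove two facts.

The first is

$$\mathbf P_r\{N_r(s_2,M)=0\}\le\mathbf P_{r+1}\{N_r(s_1,M)=0\}+o(1).\tag{14}$$

Let $\sigma$ be the first time $\ge s_1$ at which $\hat F_j\ge F_r+\Delta/2$ for all $j\le r$. By Lemma 2 (ii), at some time in $[s_1,s_2]$ the leader has more than $M$ runs. If $N_r(s_2,M)=0$, this leader has index $>r$, and so $\sigma\le s_2$. At time $\sigma$ the likelihood ratio is
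$$\frac{d\mathbf P_{r+1}}{d\mathbf P_r}=\exp\Big(\Delta\sum_{j\le r}m_j(\hat F_j-F_r-\Delta/2)\Big)\ge1.$$
Changing the measure on $\{N_r(s_1,M)=0,\ \sigma\le s_2\}$ gives (14).

The second fact is that, under $\mathbf P_r$, the event $N_r(s_2,M)\ge1$ implies $N_r(s,M)=\min(2,r)$. Otherwise $r\ge2$, some $j\le r$ has $m_j(s_2)\ge M$, and no other $i\le r$ reaches $M$ by time $s$. By Lemma 2 (i), some $q>r$ has $m_q(s)\ge s/w$. Consider the last step before $s$ at which $q$ is sampled. It comes after $s_2$ and has $m_q\ge M>n/h$. So it is unforced, $\hat F_q-\hat F_j\ge\Delta/2$, and $q$ must be the challenger.

If $b=j$, then $Z_{qb}\ge\sqrt{T/8}$, whereas $Z_{ib}\le2\sqrt{3L}$ for another $i\le r$. If $b\ne j$, then $m_b<M$. In that case $y=\sqrt{m_b}(\hat F_j-\hat F_b)\le2\sqrt{3L}<\Delta\sqrt M/2$, and
$$Z_{qb}\ge\frac{y+\Delta\sqrt{m_b}/2}{1+\sqrt{m_b/M}}>y\ge Z_{jb}.$$
In neither case is $q$ the challenger. This contradiction proves the second fact.

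Together the two facts give
$$\mathbf E_rN_r(s,M)\ge\min(2,r)\,\mathbf P_{r+1}\{N_r(s_1,M)\ge1\}-o(1)\ge\mathbf E_{r+1}N_r(s_1,M)-o(1).$$
Now (13) at time $s_1$ yields (12). □

A well-sampled minimizer could still be excluded by a rival whose small sample looks very good at time $n$. The next lemma rules this out.

**Lemma 6** *Let $y=\frac12\log L$. W.h.p., at time $n$, $\sqrt{m_j}(\hat F_j-F^*)\ge-y$ for all $j$.*

**Proof.** Fix $j$ and let $X(m)=W_j(m)+\sqrt m(F_j-F^*)\ge W_j(m)$. Put $J=\lceil12L\rceil$ and $Q=4^{J+1}$.

The sum of $W_j$ over $J$ consecutive powers of $4$ has variance at most $3J$. So all $J$ values are below $-1$ with probability at most $e^{-J/6}\le T^{-2}$. W.h.p. this happens nowhere in $[n/h^2,n]$. By Lemma 7 (i), w.h.p. also $W_j(m)\ge-y$ for all $m\le Q$.

Suppose nevertheless that $X(m)<-y$ for $m=m_j(n)$. Then $m>Q$, and there is a largest $m'\in[m/Q,m]$ with $X(m')\ge-1$. Let $s'$ be the last time with $m_j=m'$. After $s'$ we have $\hat F_b\le\hat F_j<F^*-1/\sqrt m$, so $m_b\le3Lm$ by (11). By Lemma 2 (ii),
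$$n-s'\le1+3wLm\le Q^2m'.$$

Let $\sigma$ be the first time $s$ with $X(m_j)\ge-1$ and $n-s\le Q^2m_j$. This is a stopping time, and $\sigma\le s'$. With $m_0=m_j(\sigma)$ we get
$$m-m_0\le Q^2m_0\qquad\text{and}\qquad Y_j(m)-Y_j(m_0)\le-(y-1)\sqrt m.$$
The runs of $j$ after the $m_0$-th are independent of the past at $\sigma$. Use Doob's inequality for $m\le2m_0$ and Lemma 7 (i) for larger $m$. They bound the probability of such a descent by $CLy\,e^{-(y-1)^2/2}\to0$. □

**Theorem 2** *Let the rule be of type A or B, let $L=\log\log h$, and use a common critical value $d=d_n$ in (1). For every $\delta\in(0,2)$,*

$$\lim_{n\to\infty}\lambda_n=\begin{cases}2/k&\text{if }\ \log L\le d\le\sqrt{(2-\delta)L},\\ 1&\text{if }\ d\ge\sqrt{(2+\delta)L}.\end{cases}$$

**Proof.** In the first case, Theorem 1 shows that $|\hat S^{(n)}|\le2$ w.h.p. under equal means. So $\limsup\lambda_n\le2/k$.

For the lower bound let $F_1=F^*$. By Lemma 7 (i), w.h.p. $W_1(m)\le y$ for all $m\in[nT^{-a_1},n]$. On the event of Lemma 5, Lemma 6 then gives $Z_{1j}(n)\le2y\le d$ for all $j$. Hence $\liminf\lambda_n\ge2/k$.

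In the second case, $Z_{1j}$ is at most the same statistic computed from the centred runs. Lemma 7 (ii) with $M=n/(2h)$ gives $1-\lambda_n\le CT^{-\delta/2}L\log L\to0$. □

## 5 Practical consequences

The second case of Theorem 2 uses nothing about the rule except $m_i(n)\ge n/(2h)$. To first order, the rules of Section 2 therefore need as large a critical value as any sampling rule with this property, even one designed to defeat the confidence set.

There are two simple remedies. One may use a critical value $\sqrt{(2+\delta)\log\log h}$. Or one may determine the sample sizes from separate pilot runs that do not enter (1), in which case Remark 1 applies conditionally.

The results have three limitations.

- They are governed by $\log\log h$. They show that no bounded critical value is safe, but do not predict the coverage at a moderate budget.
- For the constants of Remark 1 we have the exact limit under equal means, which bounds the level from above. We have not proved that this configuration is least favourable for bounded $d$.
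- Estimated or unequal variances, and the regularized rule of Remark 2 (iii) with a fixed $\epsilon>0$, are not covered.

## 6 Appendix: Properties of $W_i$ and $Z_{ij}$

The bounds below are obtained by standard methods. Parts (i) and (ii) use the mixture martingale of Robbins (1970), multiplied over alternatives as in Kaufmann and Koolen (2021). Let $Z^0_{ij}$ denote $Z_{ij}$ computed from the centred runs.

**Lemma 7** *Let $z\ge3$ and $0<M\le M'$.*

*(i) $\mathbf P\{|W_i(m)|>z\text{ for some }m\in[M,M']\}\le C(1+\log(M'/M))\,ze^{-z^2/2}$.*

*(ii) For any sequential sampling rule and $M\le n$,*
$$\mathbf P\{|Z^0_{ij}(s)|>z\text{ at some }s\le n\text{ with }m_i,m_j\ge M\}\le C\Big(1+\log\frac nM\Big)z^2\log z\;e^{-z^2/2}.$$
*This also holds conditionally on all runs of the other alternatives.*

*(iii) For integers $N\ge z^2$, $\mathbf P\{W_i(m)\ge z\text{ for some }m\in[N,2N]\}\ge C^{-1}ze^{-z^2/2}$.*

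*(iv) W.h.p., $|Y_i(m')-Y_i(m)|\le18\sqrt{T\max(m'-m,\ n/h^3)}$ for all $0\le m<m'\le n$.*

**Proof.** For $v>0$,
$$\Lambda_i^v(m)=(1+vm)^{-1/2}\exp\Big(\frac{vm}{1+vm}\cdot\frac{W_i(m)^2}2\Big)$$
is a martingale with mean one. Take $v=z^2/x$. If $m\in[x,ex]$ and $|W_i(m)|\ge z$, then $\Lambda_i^v(m)\ge(1+ez^2)^{-1/2}e^{(z^2-1)/2}$. Ville's inequality and a covering of $[M,M']$ by such intervals prove (i). The argument is valid for all $z\ge1$.

For (ii), note that
$$Z^0_{ij}=\sqrt{\frac{m_j}{m_i+m_j}}\,W_i-\sqrt{\frac{m_i}{m_i+m_j}}\,W_j.$$
By (i) we may assume that $|W_i|,|W_j|\le z-1/z$ on $[M,n]$. Then $|Z^0_{ij}|\le z$ whenever the two sample sizes differ by a factor of at least $z^4$.

The remaining pairs of sample sizes are covered by $C(1+\log(n/M))\log z$ boxes $[x,ex]\times[x',ex']$. For each box, the product $\Lambda_i^{z^2/x}(m_i(s))\,\Lambda_j^{z^2/x'}(m_j(s))$ is a martingale in $s$, also given the runs of the other alternatives. If $|Z^0_{ij}|>z$ in the box, then $W_i^2+W_j^2>z^2$, and the product is at least $(1+ez^2)^{-1}e^{(z^2-1)/2}$. Ville's inequality gives (ii).

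For (iii), use the grid in $[N,2N]$ that starts at $N$ and has mesh $\lceil32N/z^2\rceil$. It has at least $z^2/33$ points. Values of $W_i$ that are $u$ grid steps apart have correlation $\varrho\le1-8u/z^2$. Both exceed $z$ with probability at most
$$1-\Phi\Big(z\sqrt{2/(1+\varrho)}\Big)\le(1-\Phi(z))\,e^{-2u}.$$
Since $\sum_{u\ge1}e^{-2u}<1/2$, Bonferroni's inequality gives the lower bound $z^2(1-\Phi(z))/66$.

For (iv), let $g=\lceil n/h^3\rceil$. For a multiple $m$ of $g$ and an integer $u\ge1$, Doob's inequality gives
$$\mathbf P\Big\{\max_{t\le ug}|Y_i(m+t)-Y_i(m)|>4\sqrt{ugT}\Big\}\le2h^{-8}.$$
At most $(h^3+1)^2$ pairs $(m,u)$ are needed. Any interval $[m,m']\subseteq[0,n]$ lies in one of the corresponding intervals with $ug\le5\max(m'-m,n/h^3)$. This proves (iv). □

## References

[1] Armitage, P., McPherson, C. K., Rowe, B. C. (1969). Repeated significance tests on accumulating data. J. Roy. Statist. Soc. A 132, 235–244.

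[2] Bandyopadhyay, A., Juneja, S., Agrawal, S. (2024). Optimal top-two method for best arm identification and fluid analysis. arXiv:2403.09123.

[3] Chen, H., Brannath, W., Futschik, A. (2024). Adaptive multiple comparisons with the best. Biometrical Journal 66.

[4] Chen, Y., Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.

[5] Chen, Y., Ryzhov, I. O. (2023). Balancing optimal large deviations in sequential selection. Management Science 69, 3457–3473.

[6] Erdős, P. (1942). On the law of the iterated logarithm. Ann. of Math. 43, 419–436.

[7] Futschik, A., Pflug, G. Ch. (1996). Asymptotically optimal allocation of simulation experiments in discrete stochastic optimization. IIASA Working Paper WP-96-020.

[8] Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. Proc. 29th Conference on Learning Theory, 998–1027.

[9] Glynn, P., Juneja, S. (2004). A large deviations perspective on ordinal optimization. Proc. Winter Simulation Conference, 577–585.

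[10] Gupta, S. S. (1965). On some multiple decision (selection and ranking) rules. Technometrics 7, 225–245.

[11] Gupta, S. S., Huang, D. Y. (1976). Subset selection procedures for the means and variances of normal populations: Unequal sample sizes case. Sankhyā, 112–128.

[12] Jourdan, M., Degenne, R., Baudry, D., de Heide, R., Kaufmann, E. (2022). Top two algorithms revisited. arXiv:2206.05979.

[13] Kalvit, A., Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. Advances in Neural Information Processing Systems 34.

[14] Kaufmann, E., Koolen, W. M. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. J. Mach. Learn. Res. 22.

[15] Kim, I., Ramdas, A. (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

[16] Li, Z., Wan, Y. (2026). Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

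[17] Ménard, P. (2019). Gradient ascent for active exploration in bandit problems. arXiv:1905.08165.

[18] Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1397–1409.

[19] Wang, L., Chen, Y., Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

[20] Wu, D., Zhou, E. (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.
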